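# Is Trimming All That Conformal Calibration Needs? A Sharp 4/3 Law under Calibration Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory evaluates a given trimming rule for contaminated calibration data. We ask how trimming compares with every other way of using those data. We study Huber contamination with a known upper bound on its level, a small clean sample, and a high-probability guarantee of clean coverage $1-\alpha$. Our main result is a black-box reduction. Any valid calibration method that uses $n$ clean points can be converted into one that learns an anomaly detector, trims the flagged points, and refills the flagged region from the clean sample. On every problem with continuous clean scores, the converted method has at most six times the excess coverage of the original. Its sample size is larger by a factor $(\alpha n)^{1/3}$, up to logarithms. No assumption is made on the original method, the dimension, or the contaminating law. We prove that the factor $(\alpha n)^{1/3}$ is necessary, because coverage can sometimes be certified long before the contamination can be located. We also determine, for each individual problem and up to constants, how many clean points a certificate needs. Trimming with the best detector attains this number.

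## 1 Introduction

A practitioner has a large calibration sample that may be contaminated, and a few points known to be clean. A standard response is to fit an anomaly detector and discard what it flags. Wang (2026) shows that the effect of this step is governed by the law of the retained points, and gives coverage certificates based on a clean audit sample. In that paper's experiments the certificates seldom reach the nominal level, and direct calibration on the clean sample is often preferable.

This leaves a more basic question open. Is trimming the right way to use contaminated data at all? It reduces each observation to a nonconformity score and one bit. A general method can reweight points, fit a mixture, or compare observations with one another. An analysis of trimming rules cannot show what is lost by excluding such methods.

We answer the question in three steps. First, we fix the clean and contaminating laws and find the number of clean points that any certified method needs. A simple rule attains it. The rule discards the flagged contaminated points and uses the flagged clean points in their place. We call it *trim-and-refill*.

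The best detector depends on the unknown laws, so this does not yet justify trimming. The second step is our main theorem. Every certified method contains a detector, which can be extracted by running the method on deliberately polluted versions of the clean sample. At fixed $\alpha$, whatever any method achieves with $n$ clean points, trimming achieves with $\widetilde O(n^{4/3})$, up to a constant factor in excess coverage. One trimming procedure does so on all problems simultaneously.

The third step shows that the exponent $4/3$ is exact. We construct a regression problem in which pairwise comparisons certify coverage without revealing where the contamination lies. On this problem, trimming with fewer than order $n^{4/3}$ clean points has the same error rate as ignoring the contaminated sample.

## 2 Background

*Split conformal prediction.* Let $Z=(X,Y)\in\mathcal Z$, and let $A:\mathcal Z\to\mathbb R$ be a nonconformity score fitted on separate data. Calibration chooses a cutoff $\tau$ and returns $\{y:A(x,y)\le\tau\}$ (Vovk et al., 2005). We mainly require coverage $1-\alpha$ with high probability over the calibration data (Vovk, 2012). This is the type of guarantee supplied by the direct audit in Wang (2026).

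*Contamination model.* Contaminated observations follow $P^\star=(1-\varepsilon)P+\varepsilon Q$, while the test point follows $P$ (Huber, 1964). Calibrating at level $\alpha(1-\varepsilon)$ restores marginal validity (Barber et al., 2023), and Zhang et al. (2026) show that this correction is asymptotically sharp. Clarkson et al. (2024) bound the effect of contamination on coverage and set size. Adding a small trusted sample gives the semi-verified model of Charikar et al. (2017).

*Trimming and trusted data.* The closest work is Wang (2026), which analyses a fixed detector and selection from a finite library. Bashari et al. (2025a) annotate suspicious calibration points and remove the confirmed outliers. Bashari et al. (2025b) combine a small real sample with a large synthetic one, under a worst-case coverage guardrail. These papers analyse particular procedures. We compare the class of trimming procedures with the class of all certified procedures.

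*Reductions and lower bounds.* Gerber et al. (2023) show that tests based on a learned classifier are nearly minimax for several specific testing problems. Blanc and Valiant (2024) use subsampling in a black-box reduction between contamination models. Our reduction combines subsampling with a continuous form of the hybrid argument (Yao, 1982), repeated in the manner of boosting (Schapire, 1990). The single-problem lower bound adapts the clipped likelihood ratios of Huber (1965). The separating example adapts collision tests (Goldreich and Ron, 2000) and the paired construction of Paninski (2008).

## 3 Methodology

Fix $\alpha\in(0,1/2)$, $\beta\in(0,1/10]$, and a known bound $\bar\varepsilon\le1/2$ on the contamination level. The letter $C$ denotes a universal constant whose value may change. Proofs are in Appendix D.

### 3.1 Setup, certificates, and trimming procedures

An *instance* is a pair $I=(P,P^\star)$ with $P^\star=(1-\varepsilon)P+\varepsilon Q$ for some law $Q$ and some $\varepsilon\le\bar\varepsilon$. Equivalently, $P\le M$ as measures, where $M=P^\star/(1-\bar\varepsilon)$. Define the *surplus measure*

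$$
H=M-P=\frac{\varepsilon Q+(\bar\varepsilon-\varepsilon)P}{1-\bar\varepsilon},
\qquad H(\mathcal Z)\le1. \tag{1}
$$

An *$(n,m)$-procedure* $T$ receives $n$ points from $P$, $m$ points from $P^\star$, and a random seed, all independent. It returns a cutoff $\tau\in[-\infty,+\infty]$. Write $G(t)=P(A>t)$ for the clean miscoverage. The procedure is *certified* if

$$
\Pr\{G(\tau)>\alpha\}\le\beta\quad\text{at every instance.}
$$

Its *excess coverage* at $I$ is

$$
e(T,I)=\min\bigl\{\delta\ge0:\Pr\{G(\tau)\ge\alpha-\delta\}\ge0.9\bigr\}\in[0,\alpha].
$$

The prediction sets are nested, so this quantity measures how much larger they are than the oracle set, in units of clean probability.

An instance is *regular* if $G$ is continuous. Regularity is used only for efficiency. For a regular instance and $0<\delta<\alpha$, put

$$
t_\delta=\max\{t:G(t)\ge\alpha-\delta\},\qquad E_\delta=\{A>t_\delta\}.
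$$

Then $P(E_\delta)=\alpha-\delta$, and $e(T,I)\le\delta$ exactly when $\Pr\{\tau\le t_\delta\}\ge0.9$.

A *trimming procedure* has two stages, which use disjoint samples.

1. The first stage uses clean and contaminated points in any way. It outputs a flagged set $B\subseteq\mathcal Z$ and a rule for the second stage.
2. The second stage sees each new point only through $(A(Z),\mathbf 1\{Z\in B\})$. It must be a certified procedure for every outcome of the first stage.

Sample sizes count both stages. Thus validity never depends on the detector having been learned well. This matches the conditioning on the design stage in Wang (2026).

### 3.2 Trim-and-refill with the best detector

Fix $B$, and take $N$ clean points and $N^\star$ contaminated points. Let $\hat x(t)$ be the fraction of contaminated points with $A>t$ and $Z\notin B$. Let $\hat y(t)$ be the fraction of clean points with $A>t$ and $Z\in B$. For $a\ge0$, define

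$$
\hat V_B^a(t)=\frac{1}{1-\bar\varepsilon}\Bigl(\sqrt{\hat x(t)}+\frac a{\sqrt{N^\star}}\Bigr)^2
+\Bigl(\sqrt{\hat y(t)}+\frac a{\sqrt N}\Bigr)^2,
\qquad
\hat\tau_B^a=\inf\{t:\hat V_B^a(t)\le\alpha\}, \tag{2}
$$

with $\inf\varnothing=+\infty$. For the no-trimming rule $B=\varnothing$, the second term is dropped and no clean points are needed. The choice $B=\mathcal Z$ amounts to direct clean calibration.

For a regular instance, define

$$
b(\delta)=\inf\{P(E_\delta\cap B):H(E_\delta\setminus B)\le2\delta\},
\qquad
\nu(\delta)=\begin{cases}0,&H(E_\delta)\le2\delta,\\[2pt] \dfrac1\delta+\dfrac{b(\delta)}{\delta^2},&\text{otherwise.}\end{cases}
$$

Here $b(\delta)$ is the least clean tail mass that must be flagged to remove nearly all the surplus from the tail.

**Theorem 1 (Clean-sample complexity of one instance).** *Let $\kappa^2=\log(2/\beta)$. The cutoff $\hat\tau_B^\kappa$ is certified for every $B$. Moreover, for each regular instance $I$ and $0<\delta<\alpha/3$:*

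1. *Every certified $(n,m)$-procedure with $e(T,I)\le\delta$ has $n\ge\nu(\delta)/6$, whatever the value of $m$.*
2. *For some $B$, the cutoff $\hat\tau_B^\kappa$ has excess coverage at most $3\delta$ whenever $N\ge512\kappa^2\nu(\delta)$ and $N^\star\ge256\kappa^2\alpha/\delta^2$.*

Direct calibration needs order $\alpha/\delta^2$ clean points, and $\nu(\delta)\le\alpha/\delta^2$ always holds. Up to constants in $\delta$, contaminated data reduce this order exactly when $b(\delta)\ll\alpha$. Once the flagged region is refilled, the detector need not be score-neutral.

### 3.3 Every certified procedure contains a detector

The set $B$ in Theorem 1 depends on the instance. A competing procedure might perform well over a large family of instances without identifying any such set. The next theorem bounds its advantage.

**Theorem 2 (Universality of trimming).** *Let $T$ be any certified $(n,m)$-procedure with $n\ge1$, and put*

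$$
\Gamma=C(1+\alpha n)^{1/3}\log^3(n/\beta).
$$

*There is a trimming procedure $T'$, with second stage (2), that uses at most $\Gamma n$ clean points and $\Gamma(n+m)$ contaminated points, and satisfies*

$$
e(T',I)\le6\,e(T,I)\qquad\text{at every regular instance } I.
$$

*It accesses $T$ only through $\operatorname{poly}(n,m,\log(1/\beta))$ calls.*

*Alternatively, fix a target $\delta\in[1/n,\alpha/3)$. Then $\Gamma=Cn\delta\log^3(n/\beta)$ suffices to give $e(T',I)\le3\delta$ at every regular instance where $e(T,I)\le\delta$.*

For comparison, suppose that $T$ has excess coverage of order $1/n$. Direct calibration would need $\alpha n$ times as many clean points to match it. The second statement shows that trimming needs only logarithmically more.

The core of the proof is the following extraction result.

**Proposition 1 (Detector extraction).** *Let $T$ be as in Theorem 2, let $0<\delta<\alpha$, and put*

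$$
\Lambda=\log(1+1/\delta),\qquad R=\lceil48\,n\delta\Lambda\log(50/\delta)\rceil.
$$

*Algorithm 1 in Appendix B uses at most $CnR$ clean points and $C(n+m)R$ contaminated points. At every regular instance with $e(T,I)\le\delta$, its output $B$ satisfies, with probability at least $0.96$,*

$$
H(E_\delta\setminus B)\le2\delta,\qquad P(B)\le Cn\delta^2R.
$$

The mechanism is as follows. Suppose that much surplus remains unflagged. Mixing unflagged contaminated points into the clean sample produces another legitimate clean law, with a heavier tail. Since $T$ is certified, it must react once about $n\delta$ surplus points have entered its input. A typical surplus point therefore has influence of order $1/(n\delta)$ on $T$. After subsampling, a clean point has mean squared influence at most $1/n$. We flag points of large influence and repeat.

This costs $\widetilde O(n^2\delta)$ clean points, while direct calibration costs order $\alpha/\delta^2$. The two costs meet at $\delta_*=\alpha^{1/3}n^{-2/3}$.

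### 3.4 Sharpness of the exponent

**Theorem 3 (Certification without detection).** *Let $\bar\varepsilon\ge\alpha$, $0<\delta\le\alpha/8$, and $n\ge48\log(1/\beta)/\delta$. There is a regression problem with an absolute-residual score, and a finite family $\mathcal I$ of regular instances, with the following properties.*

1. *Some certified $(n,m)$-procedure $T$, with $m$ finite, has $e(T,I)\le\delta$ for all $I\in\mathcal I$.*
2. *Let $T'$ be any trimming procedure with $N\le n^2\delta/\{1440\log(1/\beta)\}$ clean points and any number of contaminated points. Then*
$$
\max_{I\in\mathcal I}e(T',I)\ge\tfrac1{10}\min\bigl\{\alpha,\sqrt{\alpha/N}\bigr\}.
$$

*Part 2 also holds if the binary flag is replaced by an anomaly score with up to $K/50$ values, where $K=\lfloor(\alpha-\delta)n^2\delta/\{72\log(1/\beta)\}\rfloor$.*

Fix $\beta$ and any constant factor. For small $\delta/\alpha$, matching $T$ within that factor requires order $\min\{n^2\delta,\alpha/\delta^2\}$ clean points. At $\delta=\delta_*$, with $\alpha n$ large, this is $n(\alpha n)^{1/3}$. Hence the clean-sample overhead in Theorem 2 is optimal up to logarithms.

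The extension to many-valued scores covers quantised soft weights, and thresholds selected from a grid on the final sample. Some restriction on the score is necessary, since an injective score would reveal the whole observation.

The high-probability form of validity matters. Call a procedure *marginally valid* if $\mathbb E\,G(\tau)\le\alpha$ at every instance. Measure its error by $r(T,I)=\{\mathbb E(G(\tau)-\alpha)^2\}^{1/2}$. In the next statement, the second stage of a trimming procedure need only be marginally valid.

**Proposition 2 (A quadratic gap under marginal validity).** *Let $\bar\varepsilon\ge\alpha$ and $\alpha n\ge100$. There is a finite family of regular instances on which a marginally valid procedure with $n$ clean points has $r\le2/n$. Every trimming procedure with $N\le\alpha n^2/720$ clean points has $r\ge0.03\min\{\alpha,\sqrt{\alpha/N}\}$ at some instance in the family.*

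## 4 Benchmark Regimes

### 4.1 A good detector is available

Let $\varepsilon=\bar\varepsilon$. Suppose a detector retains clean and dirty points with probabilities $p_c$ and $p_d$. Then $P(B)=1-p_c$ and $H(B^c)\le2\varepsilon p_d$. By Lemmas 1 and 2 in Appendix C, at fixed $\beta$, trim-and-refill has excess coverage

$$
O\Bigl(\varepsilon p_d+\sqrt{\frac{1-p_c}{N}}+\frac1N+\sqrt{\frac\alpha{N^\star}}\Bigr).
$$

Neither retention probability is an input to the procedure.

### 4.2 No separation, or a loose contamination bound

Suppose $H\ge\gamma P$ on $E_\delta$, with $0<\gamma\le1$. Then $b(\delta)\ge\alpha-\delta-2\delta/\gamma$. For $\delta\le\gamma\alpha/8$, Theorem 1 shows that every certified procedure needs order $\alpha/\delta^2$ clean points. By (1), this applies with $\gamma=\bar\varepsilon-\varepsilon$. Thus no method improves on the order of direct calibration at accuracies much finer than $\alpha(\bar\varepsilon-\varepsilon)$.

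### 4.3 Hidden separation

Let $\mathcal Z=\{1,\dots,K\}\times\mathbb R$ and $A(x,y)=|y|$. In each law below, $X$ is uniform. Under $\Pi_0$, the response is independent of $X$ and uniform on $(-1,1)$. For $\sigma\in\{\pm1\}^K$, the law $\Pi_\sigma$ has $Y=\sigma_X\xi$, with $\xi$ independent of $X$ and uniform on $(1,2)$. Put $w=\alpha-\delta$ and

$$
P_\sigma=w\Pi_\sigma+(1-w)\Pi_0,\qquad
M=w(\Pi_\sigma+\Pi_{-\sigma})+\Bigl(\frac1{1-\bar\varepsilon}-2w\Bigr)\Pi_0. \tag{3}
$$

The law $P^\star=(1-\bar\varepsilon)M$ does not depend on $\sigma$. If $\bar\varepsilon\ge\alpha$, then $P_\sigma\le M$, so each $(P_\sigma,P^\star)$ is a regular instance.

At each covariate value, large clean residuals have one sign and large dirty residuals have the other. A detector must learn most of the $K$ signs. A general procedure need only check that no covariate value shows both signs in the clean sample. This family proves Theorem 3 and Proposition 2.

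## 5 Discussion

Trimming with refill is a universal form of certified calibration under Huber contamination. With the best detector, it loses only constants at fixed confidence. When the detector must be learned, its worst-case clean-sample overhead is $(\alpha n)^{1/3}$, up to logarithms.

The results concern cutoffs for a fixed nonconformity score. They assume a bound on the contamination level, and do not allow side information such as unlabelled clean covariates. The extracted detector may depend on the response. The reduction has large constants, and we report no experiments. We have not determined the optimal logarithmic factor.

## References

- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *Annals of Statistics*.
- Bashari, M., Sesia, M., and Romano, Y. (2025a). Robust conformal outlier detection under contaminated reference data. arXiv:2502.04807.
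- Bashari, M., Lotan, R. M., Lee, Y., Dobriban, E., and Romano, Y. (2025b). Synthetic-powered predictive inference. arXiv:2505.13432.
- Blanc, G., and Valiant, G. (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- Charikar, M., Steinhardt, J., and Valiant, G. (2017). Learning from untrusted data. *STOC*.
- Clarkson, J., Xu, W., Cucuringu, M., Swan, Y., and Reinert, G. (2024). Split conformal prediction under data contamination. arXiv:2407.07700.
- Gerber, P. R., Han, Y., and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.
- Goldreich, O., and Ron, D. (2000). On testing expansion in bounded-degree graphs. *ECCC*.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*.
- Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics*.
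- Joag-Dev, K., and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*.
- Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.
- Schapire, R. E. (1990). The strength of weak learnability. *Machine Learning*.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wang, C. (2026). When does trimming help conformal prediction? A retained-law diagnostic under calibration contamination. arXiv:2605.06204.
- Yao, A. C. (1982). Theory and applications of trapdoor functions. *FOCS*.
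- Zhang, X., Zhang, B., and He, L. (2026). Split conformal interval length under Huber contamination. arXiv:2610.15458.

## A Appendix roadmap

Appendix B states the extraction algorithm. Appendix C proves four auxiliary lemmas. Appendix D proves the results of Section 3.

## B Algorithm

**Sampling polluted laws.** For $D\subseteq\mathcal Z$ and $\lambda\in[0,1]$, define

$$
P_{\lambda,D}=\frac{P+\lambda H|_D}{1+\lambda H(D)}.
$$

This law is at most $M$, so $(P_{\lambda,D},P^\star)$ is an instance. Although $H$ is unknown, we can sample it exactly by repeating the following trial.

- With probability $1/3$, draw a clean point $Z$ and accept it with probability $1-\lambda\mathbf 1_D(Z)$.
- With probability $2/3$, draw a contaminated point $Z$ and accept it with probability $\lambda\mathbf 1_D(Z)/\{2(1-\bar\varepsilon)\}$.

The accepted sub-probability measure is $(P-\lambda P|_D+\lambda M|_D)/3=(P+\lambda H|_D)/3$. Its mass is at least $1/3$.

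**Algorithm 1 (Detector extraction).** The inputs are $T$ and $\delta$. Take $\Lambda$ and $R$ from Proposition 1, and put $\theta=1/(32n\delta)$.

1. Run $T$ on $201$ independent data sets. Let $q$ be the median cutoff, and set $B_0=\varnothing$.
2. For $i=1,\dots,R$:
   - Set $D=\{A>q\}\setminus B_{i-1}$. Draw $\lambda\in[0,1]$ with density $1/\{\Lambda(\lambda+\delta)\}$. Independently, draw $L$ uniformly from $\{n,\dots,2n-1\}$.
   - Draw $Z_1,\dots,Z_L$ independently from $P_{\lambda,D}$. Draw a fresh contaminated sample $W$ of size $m$ and a fresh seed $\omega$. Put $f(z_1,\dots,z_n)=\mathbf 1\{T(z_1,\dots,z_n;W,\omega)\le q\}$.
   - Draw $n$ ordered $n$-tuples of distinct indices from $\{1,\dots,L+1\}$, and another $n$ from $\{1,\dots,L\}$. All tuples are uniform and independent.
   - For $z\in\mathcal Z$, set $Z_{L+1}=z$. Let $\Delta_i(z)$ be the average of $f$ over the first group of tuples, minus its average over the second group.
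   - Set $B_i=B_{i-1}\cup\{z:|\Delta_i(z)|\ge\theta\}$.
3. Return $B_R$. If the sampler would exceed $600nR$ trials in total, stop and return $\mathcal Z$.

Testing whether a point lies in $B_R$ takes at most $2nR$ calls to $T$.

## C Auxiliary results

Let $V_B^a$ and $\tau_B^a$ be the population versions of (2). They replace $\hat x$ and $\hat y$ by $x(t)=P^\star(A>t,Z\notin B)$ and $y(t)=P(A>t,Z\in B)$. Both $V_B^a$ and $\hat V_B^a$ are non-increasing and right-continuous. Moreover,

$$
V_B^0(t)=G(t)+H(\{A>t\}\setminus B)\ge G(t). \tag{4}
$$

In particular, $\tau_B^a>-\infty$ and $G(\tau_B^0)\le\alpha$.

**Lemma 1 (Cutoff comparison).** *For $a,\kappa\ge0$, each of the events $\{\hat\tau_B^a>\tau_B^{a+\kappa}\}$ and $\{\hat\tau_B^{a+\kappa}<\tau_B^a\}$ has probability at most $2e^{-\kappa^2}$. Hence $\hat\tau_B^\kappa$ is certified if $2e^{-\kappa^2}\le\beta$.*

*Proof.* Let $\hat p$ be a binomial proportion with mean $p$ and $k$ trials. The Chernoff bound and $\mathrm{kl}(u,p)\ge(\sqrt u-\sqrt p)^2$ give

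$$
\Pr\bigl\{\pm(\sqrt{\hat p}-\sqrt p)>\kappa/\sqrt k\bigr\}\le e^{-\kappa^2}
$$

for each sign (Okamoto, 1959). At a fixed $t$, each of $\hat V_B^a(t)\le V_B^{a+\kappa}(t)$ and $\hat V_B^{a+\kappa}(t)\ge V_B^a(t)$ therefore fails with probability at most $2e^{-\kappa^2}$.

For the first event, take $t=\tau_B^{a+\kappa}$. The event is empty if this value is infinite. For the second, take a strictly increasing sequence $u_j\to\tau_B^a$. The event is the increasing union of the events $\{\hat V_B^{a+\kappa}(u_j)\le\alpha\}$, and $V_B^a(u_j)>\alpha$ for each $j$. The last claim follows from the second event with $a=0$. ∎

**Lemma 2 (Accuracy).** *Let the instance be regular, $0<\delta<\alpha/3$, and $H(E_\delta\setminus B)\le2\delta$. Suppose $N^\star\ge64a^2\alpha/\delta^2$. Unless $B=\varnothing$, suppose also that $N\ge64a^2\{1/\delta+P(E_\delta\cap B)/\delta^2\}$. Then $\tau_B^a\le t_{3\delta}$.*

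*Proof.* Take $t=t_{3\delta}$. Since $E_{3\delta}\subseteq E_\delta$, equation (4) gives $V_B^0(t)\le\alpha-\delta$. Also $x(t)\le\alpha$ and $y(t)\le P(E_\delta\cap B)$. Expanding the squares gives

$$
V_B^a(t)-V_B^0(t)\le4a\sqrt{\frac\alpha{N^\star}}+\frac{2a^2}{N^\star}+2a\sqrt{\frac{y(t)}N}+\frac{a^2}N
\le\frac\delta2+\frac\delta{32}+\frac\delta4+\frac\delta{64}<\delta.
$$

The last two terms are absent when $B=\varnothing$. ∎

**Lemma 3 (Adding tail mass).** *Let $J$ be a measure of mass $s$, let $P$ be a law, and put $P'=(P+J)/(1+s)$.*

1. *We have $\mathrm{TV}(P,P')\le s$. If $J\le\rho P$, then $\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)\le\rho s$.*
2. *Suppose $P$ is the clean law of a regular instance, $s=2\delta$, and $J$ is carried by $\{A>q\}$ for some $q\le t_\delta$. At any instance with clean law $P'$, every certified procedure has $\Pr\{\tau\le q\}\le0.1$.*

*Proof.* The first bound holds because $P'\ge P/(1+s)$. With $j=dJ/dP$, we have $\chi^2(P'\|P)=\mathrm{Var}_P(j)/(1+s)^2\le\rho s$. For part 2,

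$$
P'(A>q)\ge\frac{\alpha+\delta}{1+2\delta}>\alpha,
$$

because $\alpha<1/2$. Thus $\tau\le q$ is a failure of the certificate. ∎

If $e(T,I)\le\delta$, part 2 with $q=t_\delta$ forces the laws of the data under the two instances to differ by at least $0.8$ in total variation. By Pinsker's inequality, their Kullback–Leibler divergence is then at least $1.28$.

**Lemma 4 (A floor on excess coverage).** *If $T$ is a certified $(n,m)$-procedure, $I$ is regular, and $e(T,I)<\alpha/2$, then $e(T,I)^2\ge0.08\,\alpha/(n+m)$.*

*Proof.* Take $e(T,I)<\delta<\alpha/2$ and $J=2\delta P(\cdot\mid E_\delta)$. The laws $(P+J)/(1+2\delta)$ and $(P^\star+J)/(1+2\delta)$ form an instance. We have $J\le(4\delta/\alpha)P\le(8\delta/\alpha)P^\star$. Lemma 3 gives $16(n+m)\delta^2/\alpha\ge1.28$. Let $\delta\downarrow e(T,I)$. ∎

## D Proofs of main results

### D.1 Proof of Theorem 1

Certification follows from Lemma 1.

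For part 1, assume $H(E_\delta)>2\delta$, since otherwise there is nothing to prove. Any measure $J\le H|_{E_\delta}$ of mass $2\delta$ gives $P'=(P+J)/(1+2\delta)\le M$. Thus $(P',P^\star)$ is an instance with the same contaminated law. Lemma 3 gives $2n\delta\ge0.8$.

Suppose also that $b(\delta)>0$, and put $\rho=2\delta/b(\delta)$. Let $B$ be the set where the density of $H$ exceeds that of $\rho P$, with respect to $M$. The minimum of the measures $H$ and $\rho P$ gives $E_\delta$ the mass

$$
H(E_\delta\setminus B)+\rho P(E_\delta\cap B)\ge2\delta.
$$

Indeed, either the first term exceeds $2\delta$, or $P(E_\delta\cap B)\ge b(\delta)$. We may therefore choose $J\le\rho P$ as well. Lemma 3 now gives $4n\delta^2/b(\delta)\ge1.28$. Combining the two bounds, $\nu(\delta)\le(2.5+3.125)n\le6n$.

For part 2, take $B=\varnothing$ if $\nu(\delta)=0$. Otherwise take a feasible $B$ with $P(E_\delta\cap B)\le b(\delta)+\delta$. Lemmas 1 and 2 give $\hat\tau_B^\kappa\le\tau_B^{2\kappa}\le t_{3\delta}$ with probability at least $1-\beta\ge0.9$. ∎

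### D.2 Proof of Proposition 1

The sample counts follow from the description of the algorithm. We analyse it without the cap on sampler trials. The expected number of trials is at most $6nR$, so the cap changes the output with probability at most $0.01$.

**Step 1: the pilot cutoff.** Let $\Phi$ be the distribution function of the output $\tau$ of $T$ at $I$. One run has $\tau\le t_\delta$ with probability at least $0.9$. It has $\Phi(\tau)<0.35$ with probability at most $0.35$. By Hoeffding's inequality, the median satisfies

$$
q\le t_\delta,\qquad\Phi(q)\ge0.35, \tag{5}
$$

except with probability at most $2\exp(-2\cdot201\cdot0.15^2)<0.01$. Condition on a value of $q$ satisfying (5).

In Steps 2 and 3 we fix a round and condition on all earlier rounds. Write $\Delta=\Delta_i$ and $h=H(D)\le1$.

**Step 2: little clean mass is flagged.** Condition also on $\lambda$, $W$ and $\omega$. Let $Z_1,Z_2,\dots$ be independent draws from $P_{\lambda,D}$. For $k\ge n$, let $U_k$ be the average of $f$ over all ordered $n$-tuples of distinct indices in $\{1,\dots,k\}$.

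By symmetry, $U_{k+1}$ is the conditional expectation of $U_k$ given the unordered sample $Z_1,\dots,Z_{k+1}$. Hence $\mathbb E(U_{k+1}-U_k)^2=\mathrm{Var}(U_k)-\mathrm{Var}(U_{k+1})$. Averaging over $L$ gives a telescoping sum, so

$$
\mathbb E(U_{L+1}-U_L)^2\le\frac{\mathrm{Var}(U_n)}n\le\frac1{4n}.
$$

Given $L$ and the sample, $\Delta(Z_{L+1})$ has mean $U_{L+1}-U_L$ and variance at most $1/(2n)$. Therefore $\mathbb E\int\Delta^2\,dP_{\lambda,D}\le1/n$. Since $P\le2P_{\lambda,D}$, Markov's inequality gives

$$
\mathbb E\,P(|\Delta|\ge\theta)\le\frac2{n\theta^2}=2048\,n\delta^2. \tag{6}
$$

**Step 3: a definite fraction of the surplus is flagged.** Suppose $h>2\delta$. Put $\mu=H|_D/h$ and $s=\lambda h$, so that

$$
P_{\lambda,D}=P_s:=\frac{P+s\mu}{1+s}.
$$

Let $F(s)$ be the probability that $T$ returns a cutoff at most $q$ at the instance $(P_s,P^\star)$. Then $F(0)\ge0.35$ by (5), and $F(2\delta)\le0.1$ by Lemma 3. The function $F$ is a polynomial in $s$ divided by $(1+s)^n$. Thus

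$$
\int_0^{2\delta}|F'(s)|\,ds\ge\frac14. \tag{7}
$$

Define

$$
\psi_s(z)=\frac1n\sum_{j=1}^n\mathbb E\,f(Z_1,\dots,Z_{j-1},z,Z_{j+1},\dots,Z_n)-F(s).
$$

The expectation is over $W$, $\omega$, and independent points from $P_s$. Since $dP_s/ds=(\mu-P_s)/(1+s)$, the product rule gives

$$
F'(s)=\frac n{1+s}\int\psi_s\,d\mu.
$$

A uniform tuple from $\{1,\dots,L+1\}$ contains $L+1$ with probability $n/(L+1)\ge1/2$. When it does, the position of that index is uniform. A tuple that omits it contributes $F(s)$ in expectation. Hence

$$
\mathbb E[\Delta(z)\mid s,L]=\frac n{L+1}\,\psi_s(z),
\qquad\text{and so}\qquad
\mathbb E\Bigl[\int|\Delta|\,d\mu\Bigm|s\Bigr]\ge\frac{|F'(s)|}{2n}.
$$

Because $|\Delta|\le1$, we have $\mathbf 1\{|\Delta|\ge\theta\}\ge|\Delta|-\theta$. It follows that

$$
\mathbb E[\mu(|\Delta|\ge\theta)\mid s]\ge\frac{|F'(s)|}{2n}-\theta.
$$

The left side is non-negative. The density of $s$ on $[0,h]$ is $1/\{\Lambda(s+\delta h)\}$, which is at least $1/(3\Lambda\delta)$ on $[0,2\delta]$. Using (7),

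$$
\mathbb E\,\mu(|\Delta|\ge\theta)\ge\frac1{3\Lambda\delta}\Bigl(\frac1{8n}-2\delta\theta\Bigr)=\frac1{48n\delta\Lambda}=:p. \tag{8}
$$

**Step 4: iteration.** Let $h_i=H(\{A>q\}\setminus B_i)$. This sequence is non-increasing, and $h_0\le1$. By (8),

$$
\mathbb E[h_i\mathbf 1\{h_i>2\delta\}]\le e^{-p}\,\mathbb E[h_{i-1}\mathbf 1\{h_{i-1}>2\delta\}].
$$

Hence $\Pr\{h_R>2\delta\}\le e^{-pR}/(2\delta)\le0.01$. By (5), $E_\delta\subseteq\{A>q\}$, so $H(E_\delta\setminus B_R)\le h_R$.

By (6) and Markov's inequality, $P(B_R)\le204800\,n\delta^2R$ except with probability $0.01$. The four failure probabilities sum to at most $0.04$. ∎

### D.3 Proof of Theorem 2

**Construction.** Put $\ell=\log(n/\beta)$ and $\delta_*=\alpha^{1/3}n^{-2/3}$, so that $n\delta_*=(\alpha n)^{1/3}$. Let

$$
\mathcal D=\Bigl\{\frac{2^j}{6n}:j=0,1,\dots\Bigr\}\cap\bigl(0,\min\{2\delta_*,\alpha/3\}\bigr).
$$

Run Algorithm 1 for each $\delta'\in\mathcal D$. Its number of rounds satisfies $R(\delta')\le Cn\delta'\ell^2$. Summing the geometric series gives

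$$
\sum_{\delta'\in\mathcal D}R(\delta')\le C(\alpha n)^{1/3}\ell^2. \tag{9}
$$

The candidates are the resulting sets, together with $\varnothing$ and $\mathcal Z$. Their number $k$ is at most $C\ell$. Put $\kappa^2=\log(100k/\beta)\le C\ell$. For a sufficiently large universal constant $C_0$, take

$$
N=\lceil C_0\,n(1+\alpha n)^{1/3}\ell^3\rceil,\qquad N^\star=\lceil C_0(n+m)\ell\rceil.
$$

On fresh samples of these sizes, compute $\hat\tau_B^{3\kappa}$ for every candidate, and let $\hat B$ be a minimiser. This ends the first stage. The second stage returns $\tau'=\hat\tau_{\hat B}^\kappa$, computed on further fresh samples of the same sizes.

By Lemma 1, the second stage is certified for every $\hat B$. The bounds on samples and calls follow from (9) and Proposition 1.

**Selection.** Condition on the candidates, and fix any candidate $B^\circ$. Apply Lemma 1 once to the final sample, once to each candidate, and once more to $B^\circ$. Except with probability $2(k+2)e^{-\kappa^2}\le0.01$,

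$$
\tau'\le\tau_{\hat B}^{2\kappa}\le\hat\tau_{\hat B}^{3\kappa}\le\hat\tau_{B^\circ}^{3\kappa}\le\tau_{B^\circ}^{4\kappa}. \tag{10}
$$

**A good candidate exists.** Fix a regular instance and put $\delta=e(T,I)$. If $\delta\ge\alpha/6$, the conclusion follows from $e(T',I)\le\alpha$. Assume $\delta<\alpha/6$. Lemma 4 gives $\delta>0$ and $\alpha/\delta^2\le12.5(n+m)$. Thus $N^\star$ meets the condition of Lemma 2 with $a=4\kappa$, at every accuracy at least $\delta$. There are three cases.

- *Case $\delta<1/(6n)$.* Theorem 1 forces $\nu(\delta)=0$, that is, $H(E_\delta)\le2\delta$. Lemma 2 applies to $B^\circ=\varnothing$.
- *Case $\delta>\delta_*$.* Take $B^\circ=\mathcal Z$. Then $1/\delta+P(E_\delta)/\delta^2=\alpha/\delta^2\le n(\alpha n)^{1/3}$, so Lemma 2 applies.
- *Case $1/(6n)\le\delta\le\delta_*$.* Choose $\delta'\in\mathcal D\cap[\delta,2\delta)$, and let $B^\circ$ be its extracted set. With probability at least $0.96$, Proposition 1 gives $H(E_{\delta'}\setminus B^\circ)\le2\delta'$ and
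$$
\frac1{\delta'}+\frac{P(B^\circ)}{\delta'^2}\le6n+CnR(\delta')\le Cn(1+\alpha n)^{1/3}\ell^2.
$$
Lemma 2 then applies at accuracy $\delta'$.

In every case $\tau_{B^\circ}^{4\kappa}\le t_{6\delta}$ with probability at least $0.96$. By (10), $\tau'\le t_{6\delta}$ with probability at least $0.95$. This proves the first statement.

For a fixed target $\delta$, run Algorithm 1 once and return $\hat\tau_B^\kappa$ with $\kappa^2=\log(100/\beta)$. Take $N=\lceil C_0n^2\delta\ell^3\rceil$ and the same $N^\star$. If $e(T,I)\le\delta$, Proposition 1 and Lemmas 1, 2 and 4 give $\hat\tau_B^\kappa\le\tau_B^{2\kappa}\le t_{3\delta}$ with probability at least $0.95$. ∎

### D.4 Two lemmas on hidden separation

Consider the family (3), with $0<\delta\le\alpha/8$, and put $v=w/K$. The tail $\{A>1\}$ is the union of the $2K$ cells $(x,\pm)=\{X=x,\ \pm Y>1\}$. Each cell has $M$-mass $v$.

Let $\hat M$ be the empirical contaminated law divided by $1-\bar\varepsilon$. A *conflict* is a value of $x$ for which both cells contain a clean point. The *conflict procedure* returns the cutoff $1$ if there is no conflict and

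$$
\sum_{\text{cells }c}(\hat M(c)-v)_+\le\delta/4.
$$

Otherwise it returns $+\infty$.

**Lemma 5 (Conflict procedure).** *Let $n\ge2$, $nv\le3$, and $\zeta>0$. For sufficiently large $m$, the conflict procedure returns $1$ with probability at least $1-\zeta$ on the family (3). At any instance whose clean law has $P'(A>1)=\alpha+\eta$ with $\eta>0$, it returns $1$ with probability at most*

$$
\max\bigl\{\zeta,\ \exp\bigl(-n^2v(\eta+\delta/2)/36\bigr)\bigr\}.
$$

*Proof.* At an arbitrary instance, write $M'$ for the contaminated law divided by $1-\bar\varepsilon$. The sum $\sum_c|\hat M(c)-M'(c)|$ has mean at most $2\sqrt{2K/m}$. Choose $m$ so that it exceeds $\delta/4$ with probability at most $\zeta$. Conflicts never occur under $P_\sigma$, so the first claim follows.

If $\sum_c(M'(c)-v)_+>\delta/2$, the procedure returns $1$ with probability at most $\zeta$. Otherwise put $p_c=\min\{P'(c),v\}$. Since $P'\le M'$, we have $\sum_cp_c\ge w+\eta+\delta/2$. The inequality $(v-p_{x,+})(v-p_{x,-})\ge0$ gives

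$$
\sum_xp_{x,+}p_{x,-}\ge v\sum_x(p_{x,+}+p_{x,-}-v)\ge v(\eta+\delta/2).
$$

Split the clean sample into two parts, each of size at least $n/3$. A conflict at $x$ occurs if the first part hits $(x,+)$ and the second hits $(x,-)$. Since $1-e^{-u}\ge u/2$ on $[0,1]$, this has probability at least $n^2p_{x,+}p_{x,-}/36$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, for non-negative non-increasing functions of disjoint groups of counts, the mean of the product is at most the product of the means. Applying this to the indicators of no conflict at $x$ proves the bound. ∎

**Lemma 6 (Unlearned signs).** *Draw $\sigma$ uniformly. Suppose a first stage uses at most $1/(10v)$ clean points and outputs a score $S$ with at most $K/50$ values. With probability at least $0.6$, there is a measure $J_0\le H$ such that:*

- *$J_0$ is carried by $\{A>3/2\}$ and has mass at least $\alpha/5$;*
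- *the image of $J_0$ under $(A,S)$ is at most the image of $P_\sigma$.*

*Proof.* Let $\mathcal U$ be the set of values $x$ at which the first stage saw no clean tail point. The expected number of clean tail points is at most $w/(10v)=K/10$, so $\mathbb E|\mathcal U|\ge0.9K$. The contaminated law does not depend on $\sigma$. Given the first-stage data and seed, the signs $(\sigma_x)_{x\in\mathcal U}$ are therefore independent and uniform.

For $u\in(1,2)$ and each value $j$ of $S$, put

$$
c_j(u)=\#\{x\in\mathcal U:S(x,\sigma_xu)=j\},\qquad d_j(u)=\#\{x\in\mathcal U:S(x,-\sigma_xu)=j\}.
$$

Conditionally, $c_j+d_j$ is fixed, and $c_j-d_j$ is a sum of at most $c_j+d_j$ independent uniform signs. Since $\sum_j(c_j+d_j)\le2K$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\sum_j|c_j-d_j|\le\sqrt{2K\cdot K/50}=K/5.
$$

The overlap $g(u)=K^{-1}\sum_j\min\{c_j(u),d_j(u)\}$ lies in $[0,1]$. It equals $K^{-1}(|\mathcal U|-\frac12\sum_j|c_j-d_j|)$, so its mean is at least $0.8$. By Markov's inequality, its average over $u\in(3/2,2)$ is at least $1/2$ with probability at least $0.6$.

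On the tail, $H=w\Pi_{-\sigma}$. Define $J_0$ by keeping the fraction $\min\{c_j(u),d_j(u)\}/d_j(u)$ of $H$ at each point $(x,-\sigma_xu)$ with $x\in\mathcal U$, $u\in(3/2,2)$, and score $j$. Its image has density $v\min\{c_j(u),d_j(u)\}$ at $(u,j)$. The image of $P_\sigma$ has density at least $vc_j(u)$ there. On the event above, the mass of $J_0$ is $w\int_{3/2}^2g\ge w/4\ge\alpha/5$. ∎

### D.5 Proof of Theorem 3

Put $\ell_0=\log(1/\beta)$, and use the family (3) with the stated $K$. The assumptions give $K\ge100$, so Lemma 6 covers binary flags. They also give

$$
\frac{72\ell_0}{n^2\delta}\le v\le\frac{144\ell_0}{n^2\delta}\le\frac3n.
$$

Apply Lemma 5 with $\zeta=\beta$. Since $n^2v\delta/72\ge\ell_0$, the conflict procedure is certified. On the family, $G(1)=\alpha-\delta$, so its excess coverage is at most $\delta$. This proves part 1.

For part 2, note that $N\le1/(10v)$. Put $\delta'=\frac1{10}\min\{\alpha,\sqrt{\alpha/N}\}$. Draw $\sigma$ uniformly. Condition on $\sigma$ and on the first stage, and suppose that the event of Lemma 6 holds.

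Rescale $J_0$ to a measure $J$ of mass $2\delta'$. Then $J\le(10\delta'/\alpha)J_0\le H$, so $P'=(P_\sigma+J)/(1+2\delta')$ forms an instance with $P^\star$. Since $G(3/2)=w/2<\alpha-\delta'$, the measure $J$ is carried by $E_{\delta'}$.

The second stage is now a fixed certified procedure. Under $P'$ it has $\Pr\{\tau\le t_{\delta'}\}\le0.1$, by Lemma 3. It sees only the images of its points under $(A,S)$. Applying part 1 of Lemma 3 to these images bounds the divergence between its two data laws by $20N\delta'^2/\alpha\le0.2$. By Pinsker's inequality, their total variation distance is less than $0.32$. Hence $\Pr\{\tau\le t_{\delta'}\}\le0.42$ under $P_\sigma$.

Averaging over $\sigma$ and the first stage gives $\Pr\{\tau\le t_{\delta'}\}\le0.4+0.42<0.9$. For some $\sigma$, the excess coverage therefore exceeds $\delta'$. ∎

### D.6 Proof of Proposition 2

Use the family (3) with $\delta=1/n$ and $K=\lfloor w\alpha n^2/36\rfloor\ge100$. Then

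$$
\frac{36}{\alpha n^2}\le v\le\frac{72}{\alpha n^2}\le\frac3n.
$$

Apply Lemma 5 with $\zeta=\delta^2$. At an instance with $P'(A>1)=\alpha+\eta>\alpha$, the expected miscoverage of the conflict procedure is at most $\max\{\zeta,(\alpha+\eta)e^{-\eta/\alpha}\}\le\alpha$. At every other instance its miscoverage never exceeds $\alpha$. It is therefore marginally valid. On the family, $r^2\le\delta^2+\zeta\alpha^2\le4/n^2$.

For the lower bound, again $N\le1/(10v)$. Put $s=\frac1{10}\min\{\alpha,\sqrt{\alpha/N}\}$, and condition as in Appendix D.5. Rescale $J_0$ to a measure $J$ of mass $s$, and set $P'=(P_\sigma+J)/(1+s)$. By Lemma 3, the likelihood ratio of the second-stage data has second moment at most $(1+5s^2/\alpha)^N\le e^{0.05}$ under $P_\sigma$.

Let $G$ still denote miscoverage under $P_\sigma$. If $G(\tau)\ge\alpha/2$, then $\tau<3/2$. Hence

$$
(1+s)P'(A>\tau)\ge G(\tau)+s\mathbf 1\{G(\tau)\ge\alpha/2\}.
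$$

Write $\mathbb E'$ and $\Pr'$ for the second stage under $P'$. Marginal validity gives

$$
s(1-\alpha)\le\mathbb E'\{\alpha-G(\tau)\}+s\Pr{}'\{G(\tau)<\alpha/2\}\le\Bigl(1+\frac{2s}\alpha\Bigr)\mathbb E'|G(\tau)-\alpha|.
$$

By the Cauchy–Schwarz inequality, the conditional root mean squared error under $P_\sigma$ is at least $s/(2.4\,e^{0.025})\ge0.4s$. The event of Lemma 6 has probability at least $0.6$. Thus some $\sigma$ has $r\ge0.4\sqrt{0.6}\,s\ge0.3s$. ∎
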